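\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{On the rigidity of the Gorin-Shkolnikov identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ga}{\gamma}
\newcommand{\kp}{\kappa}
\newcommand{\pa}{\partial}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\boldsymbol{1}}

\begin{document}
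\maketitle

\begin{abstract}
Let $l$, $H$ and $M$ be the local time, the occupation distribution function and the maximum of a normalized Brownian excursion. Gorin and Shkolnikov found that $X=\int_0^M(xl_x-l_x^2/2)\,dx$ is Gaussian, and Hariya placed $X$ in an infinite family of Gaussian functionals. We prove converses to these identities. Among all polynomials in the integrals $\int_0^Mx^il_x^k\,dx$ there is, up to affine maps, exactly one nonconstant Gaussian variable besides $X$. If powers of $H$ are also allowed in the integrands, the polynomials jointly Gaussian with $X$ are exactly the linear combinations of Hariya's variables and constants. Both results rest on a classification of the Gaussian variables $\frac12\int_0^Mf(H)l_x^2\,dx-2\int_0^Mg(H)\,dx$ with $f$ and $g$ real-analytic on $[0,1]$ and positive on $(0,1)$.
\end{abstract}

\section{Introduction}

Consider a normalized Brownian excursion $r=\{r_t\}_{0\le t\le1}$ with maximum $M$ and total local time $l=\{l_x\}_{x\ge0}$, and put
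\[
 H(x):=\int_0^1\ind_{\{r_t\le x\}}\,dt=\int_0^xl_y\,dy .
\]
We are concerned with the random variables
\begin{align*}
 X&:=\int_0^1r_t\,dt-\frac12\int_0^Ml_x^2\,dx,\\
 X_n&:=2\int_0^M(1-H(x))^n\,dx-\frac{n+1}2\int_0^M(1-H(x))^{n-1}l_x^2\,dx,\qquad n\ge1 .
\end{align*}
Here $X_1=2X$, and the first integral in $X_n$ is the integral of $\min\{r_{t_1},\dots,r_{t_n}\}$ over $[0,1]^n$.

\begin{thm}[\cite{gs}, Corollary 2.15; \cite{har}, Section 2]\label{t:known}
The variables $X$ and $X_n$ are centered Gaussian, with variances $1/12$ and $1/(2n+1)$ respectively.
\end{thm}

Gorin and Shkolnikov obtained the law of $X$ from random matrix theory. Hariya derived it, together with the law of $X_n$, from Jeulin's identity (\cite[p.~264]{jeu}, \cite[Proposition 3.6]{by}):
\begin{align}\label{jeulin}
 \hat r:=\Bigl\{\tfrac12l_{H^{-1}(t)}\Bigr\}_{0\le t\le1}\quad\text{is a normalized Brownian excursion.}
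\end{align}
Gaudreau Lamarre and Shkolnikov \cite{gls} extended the first identity to the reflected Brownian bridge conditioned on its local time at zero. Clancy \cite{cla} interpreted it through random forests and gave analogues for branching processes. Tang \cite[Proposition 0.4]{tan} replaced the powers in $X_n$ by a smooth weight. In the notation
\[
 Y(f,g):=\frac12\int_0^Mf(H(x))\,l_x^2\,dx-2\int_0^Mg(H(x))\,dx,
\]
his result says that $Y(f,g)$ is Gaussian when
\begin{align}\label{F}
 f(t)=-g'(t)+\frac{g(t)}{1-t},\qquad0<t<1 .
\end{align}
Reversing time in $\hat r$, a device used in the remarks of \cite{har}, gives a second sufficient condition (see also \cite[Proposition 0.9]{tan} for the meander):
\begin{align}\label{B}
 f(t)=g'(t)+\frac{g(t)}t,\qquad0<t<1 .
\end{align}
For instance $X=-\frac12Y(2,1-t)$ has the companion
\[
 \widetilde X:=\tfrac12Y(2,t)=\int_0^1r_t\,dt+\frac12\int_0^Ml_x^2\,dx-M,
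\]
which is also centered Gaussian with variance $1/12$.

These works give sufficient conditions for a Gaussian law, and we know of no corresponding necessary conditions. In this paper we show that, in three classes of functionals, there are no further identities.

\begin{thm}\label{t:main}
Let $f$ and $g$ be real-analytic on a neighborhood of $[0,1]$ and positive on $(0,1)$. Then $Y(f,g)$ is Gaussian if and only if \eqref{F} or \eqref{B} holds. In that case it has mean zero and variance $\int_0^1g(t)^2dt$.
\end{thm}

The next theorem involves no sign condition. Let $\cP$ be the set of all real polynomials in finitely many of the variables
\begin{align}\label{gen}
 \int_0^Mx^iH(x)^jl_x^k\,dx,\qquad i,j,k=0,1,2,\dots,
\end{align}
and define $\cP_0\subset\cP$ in the same way with $j=0$. Thus $X,\widetilde X\in\cP_0$ and $X_n\in\cP$. Constants are counted as Gaussian.

\begin{thm}\label{t:poly}
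{\rm(1)} A variable $Y\in\cP_0$ is Gaussian if and only if $Y=c+c'X$ or $Y=c+c'\widetilde X$ for some $c,c'\in\R$.

{\rm(2)} For $Y\in\cP$, the pair $(X,Y)$ is jointly Gaussian if and only if $Y$ is a linear combination of $1,X_1,X_2,\dots$.
\end{thm}

The hypothesis of Theorem \ref{t:main} concerns the law of a single real variable, so there is no Gaussian process whose quadratic variation could be exploited. We study $\ex[e^{\la Y(f,g)}]$ for large $\la$ instead. After some reductions, the failure of \eqref{F} is measured by an analytic function with a zero of order $\nu\ge1$ at $t=0$. It produces a correction of relative order $\la^{-2\nu}(\log\la)^{\nu+1}$, and we show that no other contribution of order $\la^{-2\nu}$ carries as many logarithms. The general scheme is the classical one of matched asymptotic expansions \cite{ili}; all the estimates we need are proved below. Remark \ref{r:last} shows that the dichotomy of Theorem \ref{t:main} fails for general smooth weights.

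\section{Proof of Theorem \ref{t:main}}

In this section we prove Theorem \ref{t:main}, leaving one proposition to Section \ref{s:prop}. We write
\[
 s=1-t,\qquad s'=1-t',\qquad u(t)=t/s,
\]
and $\|\cdot\|$ for the norm of $L^2[0,1]$. The letters $c,C,Q$ denote positive constants that may change from line to line.

Almost surely $l$ is continuous and positive on $(0,M)$. The substitution $t=H(x)$ gives
\begin{align}\label{subst}
 l_x=2\hat r_t,\qquad dx=\frac{dt}{2\hat r_t},\qquad x=\frac12\int_0^t\frac{dt'}{\hat r_{t'}},
\end{align}
so all our variables are functionals of $\hat r$. In view of \eqref{jeulin}, \emph{we write $r$ for $\hat r$ from now on}. Then
\[
 Y(f,g)=\int_0^1\Bigl(f(t)r_t-\frac{g(t)}{r_t}\Bigr)dt .
\]
As in \cite{har}, we use the equation $dr_t=dW_t+(1/r_t-r_t/s)\,dt$, where $W$ is a Brownian motion in the filtration of $r$ \cite[Chapter XI, Exercise (3.11)]{ry}. For $g\in C^1[0,1]$, integration by parts gives
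\begin{align}\label{ibp}
 Y(f,g)=\int_0^1g\,dW+\int_0^1\Bigl(f+g'-\frac gs\Bigr)r_t\,dt .
\end{align}
Hence \eqref{F} is sufficient, with the stated mean and variance. Replacing $f(t),g(t)$ by $f(1-t),g(1-t)$ preserves the law of $Y(f,g)$ and exchanges \eqref{F} with \eqref{B}. So \eqref{B} is sufficient too.

For the converse we change the drift. Given a bounded Borel function $\psi$, let $\pr^\psi$ have density $\exp(\int_0^1\psi\,dW-\frac12\|\psi\|^2)$. Under $\pr^\psi$, the process $Z_t:=r_t/s$ satisfies
\begin{align}\label{Z}
 Z_t=\int_0^t\frac{\psi(t')}{s'}\,dt'+B_{u(t)}+K_t,\qquad
 K_t:=\int_0^t\frac{du(t')}{Z_{t'}}=\int_0^t\frac{dt'}{s'r_{t'}},
\end{align}
where $B$ is a Brownian motion on $[0,\infty)$. Put $\bar B_u=\max_{v\le u}|B_v|$. Since $1/x$ is decreasing, $Z$ lies above the time-changed three-dimensional Bessel process driven by $B$ if $\psi\ge0$, and below it if $\psi\le0$. We refer to this fact as comparison.

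\begin{lem}\label{l:basic}
{\rm(1)} Let $z$ be continuous on $[0,\infty)$ with $z_0\ge0$, and put $z_u^*=\max_{v\le u}(-z_v)^+$. If $R$ is positive on $(0,\infty)$ and $R_u=z_u+\int_0^udv/R_v$, then
\[
 0\le\int_0^u\frac{dv}{R_v}-z^*_u\le\sqrt{2u}.
\]
{\rm(2)} If $Y$ is Gaussian under $\pr$ with mean $\mu$ and variance $\sigma^2$, then
\[
 |\ex^\psi[Y]-\mu|\le\sigma\|\psi\|.
\]
\end{lem}

\begin{proof}
(1) Call the difference $D_u$. It is nonnegative because $R\ge0$ and the integral is increasing. Also $D\le R$ because $z+z^*\ge0$. Thus $d(D^2)\le2D\,du/R\le2\,du$.

(2) The relative entropy of $\pr^\psi$ is $\|\psi\|^2/2$. Jensen's inequality therefore gives $\theta(\ex^\psi[Y]-\mu)\le(\sigma^2\theta^2+\|\psi\|^2)/2$ for all $\theta\in\R$, and we optimize over $\theta$.
\end{proof}

Now let $f,g$ be as in Theorem \ref{t:main}, and define
\[
 b(t)=\frac1{s^2}\int_t^1s'f(t')\,dt',\qquad\rho(t)=\int_0^tb(t')\,dt',\qquad\ga=\frac gs,\qquad k=b-\ga .
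\]
The function $b$ is analytic on $[0,1]$ and positive on $[0,1)$, so $ct\le\rho(t)\le Ct$. The function $k$ is bounded above. Differentiating $s^2k$ shows that \eqref{F} is equivalent to $k\equiv0$. Integration by parts applied to $s^2bZ_t$ gives
\[
 Y(f,g)=\int_0^1sb\,dW+\int_0^1\frac{k(t)}{Z_t}\,dt .
\]
Let $\la>0$ and $\ve=\la^{-2}$. Under $\pr^{\la sb}$, the process $Z^\ve:=Z/\la$ solves
\begin{align}\label{Ze}
 dZ^\ve_t=b(t)\,dt+\sqrt\ve\,dB_{u(t)}+\frac{\ve\,dt}{s^2Z^\ve_t},\qquad Z_0^\ve=0 .
\end{align}
Expectations involving $Z^\ve$ will refer to this law. We obtain
\begin{align}\label{Phi}
 \ex\bigl[e^{\la Y(f,g)}\bigr]=e^{\la^2\|sb\|^2/2}\,\Phi(\ve),\qquad
 \Phi(\ve):=\ex\Bigl[\exp\int_0^1\frac{k(t)}{Z^\ve_t}\,dt\Bigr].
\end{align}

For $t<1$ and $y>0$, let $w(t,y)$ be the expectation of $\exp\int_t^1(k/Z^\ve)\,dt'$ when \eqref{Ze} is started from $y$ at time $t$. With the same starting point we associate
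\[
 \eta_{t'}=y+\rho(t')-\rho(t)+\sqrt\ve\,(B_{u(t')}-B_{u(t)}),\qquad
 E_{t'}=\exp\Bigl(-\int_t^{t'}\frac{\ga(v)}{\eta_v}\,dv\Bigr).
\]
The first zero $T$ of $\eta$ satisfies $T<1$ a.s., and $0\le E_{t'}\le1$ for $t'<T$.

\begin{lem}\label{l:w}
We have
\begin{align}\label{wz}
 w(t,y)=1+\frac{z(t,y)}y\le1+\frac Cy,\qquad z(t,y):=\ex\Bigl[\int_t^TE_{t'}k(t')\,dt'\Bigr].
\end{align}
Moreover $Z_t^\ve\to\rho(t)$ in probability as $\ve\to0$ for $0<t<1$, and
\begin{align}\label{inv}
 \ex\bigl[(Z^\ve_t)^{-2}\bigr]^{1/2}\le C\min\bigl\{t^{-1},(\ve u(t))^{-1/2}\bigr\}.
\end{align}
\end{lem}

\begin{proof}
By Girsanov's theorem, the law of $Z^\ve$ on $[t,t']$ has density
$\ind_{\{T>t'\}}(\eta_{t'}/y)\exp(-\int_t^{t'}b/\eta)$ with respect to that of $\eta$. Hence
\[
 \ex\Bigl[\frac1{Z^\ve_{t'}}\exp\int_t^{t'}\frac k{Z^\ve}\Bigr]=\frac1y\,\ex[E_{t'};T>t'] .
\]
Multiplying by $k(t')$ and integrating gives \eqref{wz}; Fubini's theorem applies since $k$ is bounded above. The convergence follows from Lemma \ref{l:basic}(1).

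By comparison, the $L^{5/2}$ norm of $1/Z_t^\ve$ is at most $C(\ve u)^{-1/2}$. Also $Z_t^\ve\ge\rho/2$ outside an event of probability at most $\exp(-\rho^2/(8\ve u))$. H\"older's inequality then bounds the $L^2$ norm by $2/\rho+C(\ve u)^{-1/2}\exp(-c\rho^2/(\ve u))\le C/\rho$.
\end{proof}

If $g(1)=0$, then $\ga$ and $k$ are analytic on $[0,1]$. The main step is the following.

\begin{prop}\label{p:key}
Suppose that $g(1)=0$ and that $k$ has a zero of finite order $\nu\ge1$ at $t=0$. Then $\Phi$ is not identically $1$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{t:main}]
It remains to prove necessity. Suppose that $Y=Y(f,g)$ is Gaussian with mean $\mu$ and variance $\sigma^2$.

\emph{Step 1: $\mu=0$ and $\Phi\equiv1$.} Let $\ve\le1/2$. Since $|k|\le C/s$, Jensen's inequality and \eqref{inv} give $\log\Phi(\ve)\ge-C\log(1/\ve)$. By Lemma \ref{l:basic}(1),
\[
 \int_0^\ve\frac{dt}{Z_t^\ve}\le\ve^{-1/2}\bar B_{2\ve}+2 .
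\]
The Markov property at time $\ve$, \eqref{wz}, \eqref{inv} and the Cauchy-Schwarz inequality therefore give $\Phi(\ve)\le C/\ve$. So $\log\Phi=O(\log\la)$. By \eqref{Phi}, $\log\Phi=\mu\la+(\sigma^2-\|sb\|^2)\la^2/2$, and this polynomial must vanish.

\emph{Step 2: $g(0)g(1)=0$.} Suppose instead that $g\ge c$ on $[0,1]$. We first show $\sigma\le\|g\|$. Since $f\ge0$, we have $-Y\le\int_0^1sg\,dK$. Divide the $u$-axis at the points $u_i=(1+\delta)^i-1$. Let $a_i$ be $\sqrt{u_{i+1}-u_i}$ times the maximum of $sg$ on the $i$th interval. Then $\sum a_i<\infty$, and $\sum a_i^2\to\int s^2g^2\,du=\|g\|^2$ as $\delta\to0$. Applying Lemma \ref{l:basic}(1) on each interval, we get
\[
 -Y\le\sum_ia_i(\mathcal N_i+\sqrt2),
\]
where the $\mathcal N_i$ are independent and distributed as the modulus of a standard normal variable. Since $\ex[e^{\theta\mathcal N_i}]\le e^{\theta^2/2+\theta}$ for $\theta\ge0$, letting $\la\to\infty$ in $\ex[e^{-\la Y}]$ gives $\sigma^2\le\sum a_i^2$. Thus $\sigma\le\|g\|$.

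Put $m_j(t)=\ex^{-\la g}[r_t^j]$. Lemma \ref{l:basic}(2) gives $\ex^{-\la g}[Y]\ge-\la\|g\|^2$, which by \eqref{ibp} means
\begin{align}\label{nonneg}
 \int_0^1\Bigl(f+g'-\frac gs\Bigr)m_1\,dt\ge0 .
\end{align}
It\^o's formula gives $m_2'=3-2m_2/s-2\la gm_1$, whence $\la\int_0^1m_1\,dt\le C$. By comparison $m_4\le C$, so $\int_0^1m_2\,dt\to0$ as $\la\to\infty$ by H\"older's inequality. The equation for $m_2$ now shows that $\la\int\varphi gm_1\,dt\to\frac32\int\varphi\,dt$ for all $\varphi\in C_c^1(0,1)$. If $0\le\varphi\le1/s$, then \eqref{nonneg} yields $\int\varphi\,dt\le C$ with $C$ independent of $\varphi$. This is impossible, since $1/s$ is not integrable.

Reversing time if necessary, we assume $g(1)=0$. Step 1 applies equally to the reversed pair.

\emph{Step 3: $k(0)=0$.} By Lemma \ref{l:w}, $\int_0^{t_1}dt/Z_t^\ve\to\infty$ in probability for each $t_1\in(0,1)$. If $k\ge c$ on $[0,t_1]$, then Jensen's inequality and \eqref{inv} give
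\[
 \log\Phi(\ve)\ge c\,\ex\Bigl[\int_0^{t_1}\frac{dt}{Z_t^\ve}\Bigr]-C\to\infty .
\]
If $k\le-c$ on $[0,t_1]$, then \eqref{wz} and \eqref{inv} give
\[
 \Phi(\ve)\le\ex\Bigl[\Bigl(1+\frac C{Z_{t_1}^\ve}\Bigr)\exp\Bigl(-c\int_0^{t_1}\frac{dt}{Z^\ve_t}\Bigr)\Bigr]\to0 .
\]
Both contradict Step 1, so $k(0)=0$.

By Proposition \ref{p:key}, the zero of $k$ at $0$ has infinite order. As $k$ is analytic, $k\equiv0$, which is \eqref{F}.
\end{proof}

\section{Proof of Proposition \ref{p:key}}\label{s:prop}

In this section we expand $w$ in powers of $\ve$, starting from $t=1$. We then identify the highest logarithm in this expansion near $(t,y)=(0,0)$, and finally treat the initial part of the path. We fix $N=8(\nu+1)^2$ and set
\[
 \cD=\pa_t+\frac\ve{2s^2}\pa_y^2,\qquad\cA=\cD+b\,\pa_y-\frac\ga y .
\]
We shall approximate the function $z$ of \eqref{wz} by approximate solutions of $\cA z+k=0$.

The operator $\cD$ is singular at $t=1$. To deal with this, put $G_0=1$ and
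\[
 G_j(t,y)=\frac1{(j-1)!}\int_0^\infty\theta^{j-1}\exp\Bigl(-y\theta-\frac{\ve\theta^2}{2s}\Bigr)d\theta,\qquad j\ge1 .
\]
Let $\cV_n$ be the real linear span of the following functions of $(\ve,t,y)$:
\[
 \ve^{n-i}(sy)^iG_j,\qquad0\le i\le n,\quad j\ge i .
\]
Let $\cV_n^0$ be the span of those with $i\ge1$. Let $\cI_n$ consist of the finite sums of elements of $\cV_n$ multiplied by analytic functions of $t\in[0,1]$. Since $G_j\le y^{-j}$ and $G_j\le C(s/\ve)^{j/2}$, we have
\begin{align}\label{Gb}
 0\le y^iG_j\le C\min\bigl\{y^{i-j},(s/\ve)^{(j-i)/2}\bigr\},\qquad j\ge i .
\end{align}

\begin{lem}\label{l:zeta}
There is $\zeta\in\cV_1^0+\dots+\cV_N^0$ with $\cA\zeta+k\in\cI_N$. At time $t_*=1-\sqrt\ve$ we have $z-\zeta=O(\ve^{N/2})$, uniformly for $y$ bounded away from $0$.
\end{lem}

\begin{proof}
Write $x=sy$. Differentiation and integration by parts give
\[
 \cD G_j=0,\qquad\pa_yG_j=-jG_{j+1},\qquad sG_j=xG_{j+1}+\ve(j+1)G_{j+2}.
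\]
It follows that, for $j\ge i\ge1$,
\[
 \cD(x^iG_j)=-ix^{i-1}G_{j-1}+\tfrac12\ve\,i(i-1)x^{i-2}G_j .
\]
By induction on the power of $x$, the operator $\cD$ maps $\cV^0_{n+1}$ onto $\cV_n$. We also have $s\cV_n\subset\cV_{n+1}$. Consequently $\cI_n\subset\cV_n+\cI_{n+1}$, and both $1/y=s/x$ and $\pa_y$ map $\cV_n^0$ into $\cV_n$.

Start with $\zeta=0$, for which $\cA\zeta+k\in\cI_0$. If $\cA\zeta+k\in V+\cI_{n+1}$ with $V\in\cV_n$, choose $U\in\cV^0_{n+1}$ with $\cD U=-V$. Then $\cA(\zeta+U)+k\in\cI_{n+1}$. After $N$ steps we have the required $\zeta$.

For fixed $\ve$, the functions $\zeta$ and $\cA\zeta$ are bounded by \eqref{Gb}, and $\zeta$ vanishes at $y=0$. It\^o's formula gives
\[
 (z-\zeta)(t_*,y)=\ex\Bigl[\int_{t_*}^TE_{t'}\,(\cA\zeta+k)(t',\eta_{t'})\,dt'\Bigr].
\]
For $y\ge c$ we have $\pr(\eta_{t'}\le c/2)\le\exp(-c^2s'/(8\ve))$. By \eqref{Gb}, the expected modulus of the integrand on $\{T>t'\}$ is at most $C(s'+\ve)^N\le C\ve^{N/2}$.
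\end{proof}

Take a smooth function $\chi(t)$ equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,1]$. Taylor's formula for $\exp(-\ve\theta^2/(2s))$ gives, for every $p\ge0$,
\[
 G_j=\sum_{n<p}c_{j,n}(\ve/s)^ny^{-j-2n}+O\bigl((\ve/s)^py^{-j-2p}\bigr).
\]
Hence, uniformly for $t<1$ and locally uniformly for $y>0$,
\begin{align}\label{q}
 \cA(\chi\zeta)+k=\sum_{n=0}^N\ve^nq_n(t,y)+O\bigl(\ve^{N+1}s^{-1}\ind_{\{t>1/2\}}\bigr).
\end{align}
Each $q_n$ is a Laurent polynomial in $y$ whose coefficients are smooth in $t$ and $O(s^{N-n})$. For $t\le1/2$ we have $q_0=k$, and $q_n=0$ for $n\ge1$.

Starting from $z_{-1}=0$, define $z_0,\dots,z_N$ by
\[
 \Bigl(\pa_t+b\,\pa_y-\frac\ga y\Bigr)z_n=-q_n-\frac{\pa_y^2z_{n-1}}{2s^2},\qquad z_n(1,\cdot)=0 .
\]
These equations are solved by integrating along $t'\mapsto y+\rho(t')-\rho(t)$, $t\le t'\le1$. By induction and Cauchy's estimates, $z_n$ is holomorphic in $\operatorname{Re}y>0$ and is $O(s^{N+1-n})$ locally uniformly there. In particular the integrals converge. The function $\bar z:=\chi\zeta+\sum_{n\le N}\ve^nz_n$ satisfies, with the same uniformity as in \eqref{q},
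\begin{align}\label{res}
 \cA\bar z+k=\ve^{N+1}\frac{\pa_y^2z_N}{2s^2}+O\bigl(\ve^{N+1}s^{-1}\ind_{\{t>1/2\}}\bigr).
\end{align}
For $t<1/2$ put $w_{-1}=0$, $w_0=1+z_0/y$, and $w_n=z_n/y$ for $1\le n\le N$. These functions are jointly analytic in $(t,y)$, do not depend on $\ve$, and satisfy
\[
 \Bigl(\pa_t+b\,\pa_y+\frac ky\Bigr)w_n=-\frac1{s^2}\Bigl(\frac12\pa_y^2+\frac1y\pa_y\Bigr)w_{n-1}.
\]

Near the origin we use the coordinates $(a,y)$, where $a=y-\rho(t)$. Until the end of the proof of Lemma \ref{l:log}, $\pa_y$ is taken at fixed $a$. The last equation becomes
\begin{align}\label{wn}
 \pa_yw_n+\frac{\kp(y-a)}y\,w_n=-\omega(y-a)\,\Delta w_{n-1},\qquad
 \Delta:=\frac{(\pa_a+\pa_y)^2}2+\frac1y(\pa_a+\pa_y),
\end{align}
where $\kp\circ\rho=k/b$ and $\omega\circ\rho=1/(s^2b)$. Near $0$ we have convergent series
\[
 \kp(x)=\sum_{e\ge\nu}\kp_ex^e,\qquad\omega(x)=\sum_{e\ge0}\omega_ex^e,\qquad\kp_\nu\ne0,\quad\omega_0>0 .
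\]
Write $\La=\log y$. We give the monomial $a^iy^p\La^q$ of $\R[a,y,y^{-1},\La]$ the \emph{degree} $i+p$ and the \emph{$\La$-degree} $q$.

\begin{lem}\label{l:log}
There are $U_{n,d}\in\R[a,y,y^{-1},\La]$, homogeneous of degree $d-n$, such that as $y\to0$ with $|a|\le y$,
\begin{align}\label{corner}
 w_n=\sum_{d=0}^\nu U_{n,d}+O\bigl(y^{\nu+1-n}|\La|^Q\bigr),\qquad0\le n\le N .
\end{align}
In this region the derivatives of $w_n$ of order $j\le2$ are $O(y^{-n-j}|\La|^Q)$. The term $U_{0,0}$ is a constant, and $U_{n,0}=0$ for $n\ge1$. Among all $U_{n,d}$ with $d\le\nu$, the only term of $\La$-degree greater than $\nu$ is the term
\[
 \theta_*U_{0,0}\,\La^{\nu+1}\ \text{ of }U_{\nu,\nu},\qquad\text{where }\ \theta_*:=-\frac{\omega_0^\nu\kp_\nu}{\nu+1}\ne0 .
\]
\end{lem}

\begin{proof}
\emph{Existence of an expansion.} Fix $y_1>0$ so small that $2y_1<\rho(1/2)$ and that $\kp,\omega$ are holomorphic in the disc of radius $3y_1$. Let $\cO$ be the ring of functions holomorphic on $\{|a|<\delta,\ |y|<2y_1\}$ for some $\delta>0$. The ring $\cO[y^{-1},\La]$ is closed under differentiation. It also contains a $y$-antiderivative of each of its elements. Indeed, subtracting Taylor polynomials reduces this claim to monomials in $y^{-1},\La$ and to products $h\La^q$ with $h\in\cO$. For the latter, integrate by parts using the antiderivative of $h$ that vanishes at $y=0$.

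The integrating factor $F=\exp(-\int_{y_1}^y\kp(x-a)\,dx/x)$ equals $e^{-\kp(-a)\La}$ times a unit of $\cO$, and the derivatives of $\log F$ belong to $\cO[y^{-1},\La]$. Equation \eqref{wn} reads $\pa_y(w_n/F)=-\omega F^{-1}\Delta w_{n-1}$, and $w_n$ is analytic in $a$ at $y=y_1$. By induction, $w_n\in F\,\cO[y^{-1},\La]$.

Since $\kp(0)=0$, we may expand $F$ and the holomorphic coefficients to get an asymptotic series for $w_n$ in $|a|\le y$. It has finitely many monomials in each degree, its degrees are bounded below, and it can be differentiated termwise. Let $U_{n,d}$, $d\in\mathbb Z$, be its part of degree $d-n$, and put $U_{n,d}=0$ for $n<0$. Then
\begin{align}\label{rec}
 \pa_yU_{n,d}=-\sum_{e\ge\nu}\kp_e\frac{(y-a)^e}y\,U_{n,d-e}-\sum_{e\ge0}\omega_e(y-a)^e\,\Delta U_{n-1,d-e}.
\end{align}

\emph{A uniqueness principle.} Let $(V_{n,d})_{n\le N}$ be any solution of \eqref{rec} such that $V_{n,d}$ is homogeneous of degree $d-n$ and vanishes when $n<0$ or $d$ is sufficiently negative. We claim that, for every integer $D$,
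\begin{align}\label{uniq}
 V_{n,d}=0\ \text{ for }0\le n\le d\le D\quad\Longrightarrow\quad V_{n,d}=0\ \text{ for all }n\text{ and }d\le D .
\end{align}
If not, choose $n$, and then $d\le D$, minimal with $V_{n,d}\ne0$. The right side of \eqref{rec} vanishes, so $V_{n,d}$ is a polynomial in $a$. Its degree $d-n$ is then nonnegative, a contradiction.

Taking $D=-1$ shows that $U_{n,d}=0$ for $d<0$. This proves \eqref{corner} and the bounds on derivatives. Equation \eqref{rec} with $d=0$ then shows that $U_{0,0}$ is constant and that $U_{n,0}=0$ for $n\ge1$.

\emph{The highest logarithm.} For $d\le\nu$, the first sum in \eqref{rec} vanishes unless $(n,d)=(0,\nu)$. Each integration in $y$ raises the $\La$-degree by at most one. So $U_{n,d}$ has $\La$-degree at most $n$ when $d<\nu$, and at most $n+1$ when $d=\nu$.

For $d=\nu$ the right side of \eqref{rec} has $\La$-degree at most $n$. Hence the coefficient of $\La^{n+1}$ in $U_{n,\nu}$ does not depend on $y$; for $n\le\nu$ write it as $c_na^{\nu-n}$. Comparing the coefficients of $y^{-1}\La^n$ in \eqref{rec} gives
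\[
 c_0=-(-1)^\nu\kp_\nu U_{0,0},\qquad(n+1)c_n=-\omega_0(\nu-n+1)c_{n-1}\quad(1\le n\le\nu).
\]
Thus $c_\nu=\theta_*U_{0,0}$.

It remains to exclude high powers of $\La$ when $n>d$. The formal derivative $\pa_\La$ commutes with all the operations in \eqref{rec}, and so does a simultaneous shift of $n$ and $d$. Therefore
\[
 V_{n,d}:=\pa_\La^{\nu+1}U_{n,d}-(\nu+1)!\,\theta_*\,U_{n-\nu,d-\nu}
\]
solves \eqref{rec}. We have just shown that it vanishes for $0\le n\le d\le\nu$. By \eqref{uniq} it vanishes for all $d\le\nu$, which is the last assertion.
\end{proof}

We now choose the time at which this expansion is used. For large $L$, let
\begin{align}\label{range}
 \ve_L=L^{-8(\nu+1)},\qquad\ve_L\le\ve\le2\ve_L,\qquad t_0=\frac{\ve L}{1+\ve L},
\end{align}
so that $u(t_0)=\ve L$. The remaining estimates of this section hold as $L\to\infty$, uniformly in this range of $\ve$.

\begin{lem}\label{l:outer}
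Uniformly for $a=y-\rho(t_0)$ with $|a|\le\rho(t_0)/4$,
\[
 w(t_0,y)=\sum_{n=0}^N\sum_{d=0}^\nu\ve^nU_{n,d}(a,y,\log y)+O(\ve^{\nu+1/2}).
\]
\end{lem}

\begin{proof}
Start $\eta$ from $y$ at time $t_0$. Let $\tau$ be the minimum of $t_*$ and the first $t\ge t_0$ at which $\sqrt\ve\,|B_{u(t)}-B_{u(t_0)}|=\rho(t)/4$. Up to time $\tau$ we have $\rho/2\le\eta\le3\rho/2$. On $[0,1/2]$ we have $\rho\ge cu$, while on $[1/2,t_*]$ we have $\rho\ge c$ and $\ve u\le\sqrt\ve$. The usual bounds for Brownian motion to cross a straight line give
\[
 \pr(\tau<t_*)\le Ce^{-cL}+Ce^{-c/\sqrt\ve}.
\]
The Markov property for $z$ and It\^o's formula for $\bar z$ yield
\[
 (z-\bar z)(t_0,y)=\ex\bigl[E_\tau(z-\bar z)(\tau,\eta_\tau)\bigr]+\ex\Bigl[\int_{t_0}^\tau E_t\,(\cA\bar z+k)(t,\eta_t)\,dt\Bigr].
\]
On $\{\tau=t_*\}$, the first integrand is $O(\ve^{N/2})$ by Lemma \ref{l:zeta} and the bounds $z_n=O(s^{N+1-n})$. On $\{\tau<t_*\}$ it is $O(|\log\ve|^Q)$ by Lemma \ref{l:log} and \eqref{Gb}, since $z$ is bounded. By \eqref{res} and Lemma \ref{l:log}, the second integrand is
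\[
 O\bigl(\ve^{N+1}(t^{-N-1}|\log\ve|^Q+s^{-1})\bigr).
\]
We integrate and divide by $y\ge c\ve L$ to obtain
\[
 w(t_0,y)-\sum_{n\le N}\ve^nw_n=O\bigl(\ve^{N/2-1}+L^{-N-1}|\log\ve|^Q\bigr)=O(\ve^{\nu+1}).
\]
Inserting \eqref{corner} adds an error $O((\ve L)^{\nu+1}|\log\ve|^Q)=O(\ve^{\nu+1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:key}]
Define $\beta$ and $\tilde k$ by $\beta(u(t))=s^2b(t)$ and $\tilde k(u(t))=s^2k(t)$. They are analytic near $0$, with $\beta_0:=\beta(0)>0$ and $\tilde k(0)=0$. In the time variable $v=u(t)/\ve$, the process $Z^\ve/\ve$ has unit diffusion coefficient, and its drift at the point $x$ is $\beta(\ve v)+1/x$. Let $R$ solve
\[
 dR_v=dB_v+\Bigl(\beta_0+\frac1{R_v}\Bigr)dv,\qquad R_0=0,
\]
an equation that does not involve $\ve$. The Markov property and Girsanov's theorem give
\[
 \Phi(\ve)=\ex\bigl[e^\Theta\,w(t_0,\ve R_L)\bigr],
\]
where
\[
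 \Theta=\int_0^L(\beta(\ve v)-\beta_0)\,dB_v-\frac12\int_0^L(\beta(\ve v)-\beta_0)^2dv+\int_0^L\frac{\tilde k(\ve v)}{R_v}\,dv .
\]
By Lemma \ref{l:basic}(1), $\int_0^Ldv/R_v\le\bar B_L+\sqrt{2L}$. Since $\ve L^2\to0$, each exponential moment of $|\Theta|$ stays bounded. Taylor's formula, applied to $\beta$, $\tilde k$ and then to the exponential, gives
\begin{align}\label{Theta}
 e^\Theta=1+\sum_{j=1}^\nu(\ve L^2)^j\,\Xi_j+O\bigl((\ve L^2)^{\nu+1}\bigr)\quad\text{in }L^2(\pr).
\end{align}
The variables $\Xi_j$ depend on $L$ but not on $\ve$, and are bounded in $L^2(\pr)$ uniformly in $L$.

Let $\cG=\{|R_L-\beta_0L|\le\beta_0L/8\}$. The bound on $\int_0^Ldv/R_v$ gives $\pr(\cG^c)\le Ce^{-cL}$. By \eqref{wz} and comparison, the $L^2(\pr)$ norm of $w(t_0,\ve R_L)$ is at most $C/\ve$. So the contribution of $\cG^c$ to $\Phi(\ve)$ is smaller than every power of $\ve$.

On $\cG$, Lemma \ref{l:outer} applies with $y=\ve R_L$ and
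\[
 \frac a\ve=R_L-\beta_0L-\int_0^L(\beta(\ve v)-\beta_0)\,dv .
\]
By homogeneity,
\[
 \ve^nU_{n,d}(a,y,\log y)=\ve^d\,U_{n,d}\bigl(a/\ve,\,R_L,\,\log\ve+\log R_L\bigr).
\]
Expand the integral in $a/\ve$ in powers of $\ve$, multiply by \eqref{Theta}, and take the expectation on $\cG$. For $j\le\nu$, the coefficient of $\ve^j$ is a polynomial $P_{j,L}$ in $\log\ve$ whose coefficients depend only on $L$. On $\cG$ we have $cL\le R_L\le CL$ and $|a/\ve|\le CL$. Hence the higher terms and the Taylor remainders contribute $O((\ve L^2)^{\nu+1}|\log\ve|^Q)$. As $L^{2(\nu+1)}=\ve_L^{-1/4}$, we arrive at
\begin{align}\label{final}
 \Phi(\ve)=\sum_{j=0}^\nu\ve^jP_{j,L}(\log\ve)+O(\ve^{\nu+1/2}).
\end{align}
By Lemma \ref{l:log}, each $P_{j,L}$ has degree at most $\nu+1$, and $P_{0,L}$ is the constant $U_{0,0}\pr(\cG)$. By the same lemma, the coefficient of $(\log\ve)^{\nu+1}$ in $P_{\nu,L}$ is $\theta_*U_{0,0}\pr(\cG)$.

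Suppose that $\Phi\equiv1$, and put $\ve=\ve_Lx$ in \eqref{final}, with $1\le x\le2$. The functions $x^j(\log x)^q$, $0\le j\le\nu$, $0\le q\le\nu+1$, are linearly independent on $[1,2]$. So the coefficients of a linear combination of them are bounded by a fixed multiple of its supremum norm. Reading off the coefficients of $1$ and of $x^\nu(\log x)^{\nu+1}$, we get
\[
 U_{0,0}\pr(\cG)-1=O(\ve_L^{\nu+1/2}),\qquad\ve_L^\nu\,\theta_*U_{0,0}\pr(\cG)=O(\ve_L^{\nu+1/2}).
\]
Letting $L\to\infty$ gives $\theta_*=0$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{t:poly}}

In this section we first show that Gaussian tails exclude every element of $\cP$ other than the variables $c+Y(f,g)$. We write $g_\pm$ for the positive and negative parts of $g$.

\begin{lem}\label{l:lin}
Let $Y\in\cP$ be Gaussian with variance $\sigma^2$. Then $Y=c+Y(f,g)$ for some $c\in\R$ and polynomials $f,g$, and
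\begin{align}\label{tails}
 \|g_\pm\|\le\sigma,\qquad\Bigl|\int_0^1t(1-t)f(t)\,dt\Bigr|\le\frac\sigma{\sqrt3}.
\end{align}
If $Y\in\cP_0$, then $f$ is constant and $g$ is affine.
\end{lem}

\begin{proof}
Put $\xi_t=\int_0^tdt'/r_{t'}$. By \eqref{subst}, the variable \eqref{gen} equals $2^{k-1-i}\int_0^1\xi_t^it^jr_t^{k-1}dt$. When $k=0$ we integrate by parts. It follows that $Y$ is a polynomial in finitely many of
\begin{align}\label{J}
 \xi_1,\qquad\int_0^1\xi_t^i\,t^j\,r_t^k\,dt\qquad(i,j,k\ge0,\ i+k\ge1),
\end{align}
and that only $j=0$ is needed if $Y\in\cP_0$. Collect those that occur in a vector $J(\xi,r)$. Give them the weights $1$ and $i+k$ respectively, which are their degrees of homogeneity in $(\xi,r)$. Write $Y=P(J(\xi,r))$, where we may assume $P$ nonconstant. Let $P_d\ne0$ be the part of $P$ of highest weight $d$.

Call a pair $(\alpha,\varphi)$ of $C^1$ functions on $[0,1]$ \emph{admissible} if
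\[
 \alpha(0)=\varphi(0)=\varphi(1)=0,\qquad\alpha'\ge0,\qquad\varphi\ge0,\qquad\alpha'\varphi=0 .
\]
For such a pair, $\psi=\varphi'+\varphi/s-\alpha'$ is bounded, and $\int_0^t\psi/s'\,dt'=\varphi(t)/s-h(t)$ with $h(t)=\int_0^t\alpha'/s'\,dt'$. By Skorokhod's lemma \cite[Chapter VI, Lemma (2.1)]{ry}, the running minimum of $\varphi/s-h$ is $-h$. Hence, under $\pr^{\la\psi}$, \eqref{Z} and Lemma \ref{l:basic}(1) give
\[
 |K_t-\la h(t)|\le D_t:=\bar B_{u(t)}+\sqrt{2u(t)} .
\]
We have $r_t=sZ_t$ and $\xi_t=sK_t+\int_0^tK_{t'}\,dt'$. Also $sD_t\le\int_t^1D_{t'}\,dt'$, since $D$ is increasing. Therefore $r-\la\varphi$ and $\xi-\la\alpha$ are uniformly bounded by $2\int_0^1D_t\,dt$. This variable has finite moments, and its law does not depend on $\la$. Thus
\[
 \ex^{\la\psi}[Y]=\la^dP_d(J(\alpha,\varphi))+O(\la^{d-1}),\qquad\la\to\infty .
\]
By Lemma \ref{l:basic}(2), every admissible pair satisfies
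\begin{align}\label{top}
 P_d(J(\alpha,\varphi))=0\ \text{ if }d\ge2,\qquad|P_1(J(\alpha,\varphi))|\le\sigma\|\psi\|\ \text{ if }d=1 .
\end{align}

Suppose that $d\ge2$. The first identity extends to all $C^1$ pairs with $\alpha(0)=0$, $\alpha'>0$ and $\varphi>0$. To see this, approximate $\alpha$ uniformly by functions that increase only on finitely many intervals of small total length, and cut $\varphi$ off near these intervals and near $0$ and $1$. The resulting pairs are admissible, and their images under $J$ converge to $J(\alpha,\varphi)$.

We claim that the differential of $J$ at $(\alpha,\varphi)=(e^t-1,e^{\sqrt2t})$ is onto. Otherwise some nontrivial combination $c_0\alpha(1)+\int_0^1F(\alpha,t,\varphi)\,dt$ of the components of $J$ has a critical point there. Then $c_0=0$, and the polynomials $\pa_\alpha F$ and $\pa_\varphi F$ vanish along the curve $(e^t-1,t,e^{\sqrt2t})$. They vanish identically, since $t,e^t,e^{\sqrt2t}$ are algebraically independent. The condition $i+k\ge1$ now forces $F=0$, which proves the claim. It follows that $P_d$ vanishes on an open set, a contradiction. Hence $d=1$.

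The variables of weight one in \eqref{J} are
\[
 \int_0^1t^jr_t\,dt,\qquad\xi_1=\int_0^1\frac{dt}{r_t},\qquad\int_0^1t^j\xi_t\,dt=\int_0^1\frac{1-t^{j+1}}{(j+1)r_t}\,dt .
\]
This gives the asserted form of $Y$, with $P_1(J(\alpha,\varphi))=\int_0^1(f\varphi-g\alpha')\,dt$. For \eqref{tails}, use \eqref{top} first with $\varphi=0$ and $\alpha'=g_\pm$. Then use it with $\alpha=0$ and $\varphi=t(1-t)$, for which $\psi=1-t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:poly}]
(1) We have seen that $X$ and $\widetilde X$ are Gaussian. Conversely, let $Y\in\cP_0$ be Gaussian and nonconstant. By Lemma \ref{l:lin}, after an affine map we may assume that $Y=Y(2x,g)$ with a constant $x\ge0$ and an affine function $g$, and that $\sigma^2=1/3$.

Suppose first that $g$ does not change sign. Since $Y$ takes both signs, we must have $x>0$ and $g>0$ on $(0,1)$. Theorem \ref{t:main} gives $g=x(1-t)$ or $g=xt$. So $Y$ is a multiple of $X$ or of $\widetilde X$.

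If $g$ changes sign, we may assume by time reversal that $g=y(1-t)-zt$ with $y,z>0$. Put
\[
 \Gamma_+=3\|g_+\|^2=\frac{y^3}{y+z},\qquad\Gamma_-=3\|g_-\|^2=\frac{z^3}{y+z}.
\]
By \eqref{tails}, $x\le1$ and $0<\Gamma_\pm\le1$. If $y>z$, then $(y-z)\sqrt{\Gamma_+}\le(y-z)y\le\Gamma_+-\Gamma_-$, whence $y-z\le1-\Gamma_-$. In all cases, therefore,
\begin{align}\label{xyz}
 x(y-z)\le1-\Gamma_- .
\end{align}
Write $Y=2(xS-yA+zA')$, where
\[
 S=\int_0^1r_t\,dt,\qquad A=\frac12\int_0^1\frac{1-t}{r_t}\,dt,\qquad A'=\frac12\int_0^1\frac t{r_t}\,dt .
\]
By \eqref{subst} and time reversal, each of these has the law of the excursion area, whose variance is $5/12-\pi/8$ (see \cite{jan}). Moreover $A+A'=M$ has variance $\pi^2/6-\pi/2$ (see \cite{bpy}), while $A-S=X$ and $S-A'=\widetilde X$ have variance $1/12$. These facts determine all the covariances, and we find
\[
 3\sigma^2=p\,(x^2+y^2+z^2)+(1-2p)\,x(y-z)-q\,yz,
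\]
where $p=5-3\pi/2=0.287\ldots$ and $q=2\pi^2-3\pi-10=0.314\ldots$. Note that $p<q$, $p<1/3$ and $y^2-yz+z^2=\Gamma_++\Gamma_-$. With \eqref{xyz} we obtain
\[
 1=3\sigma^2\le p\,(2+\Gamma_-)+(1-2p)(1-\Gamma_-)=1-(1-3p)\Gamma_-<1 .
\]
So $g$ cannot change sign.

(2) By \eqref{ibp}, $X_n=-\int_0^1s^n\,dW$, so the $X_n$ are jointly Gaussian. Conversely, let $(X,Y)$ be jointly Gaussian. By Lemma \ref{l:lin}, $Y=c+Y(f_1,g_1)$ with polynomials $f_1,g_1$. Choose a small $\theta\ne0$ with $\theta g_1(1)\ge0$. Then
\[
 f=2+\theta f_1,\qquad g=1-t+\theta g_1
\]
are positive on $[0,1)$, and $Y(f,g)=-2X+\theta(Y-c)$ is Gaussian. Condition \eqref{B} is impossible, because $f$ is bounded and $g(0)>0$. By Theorem \ref{t:main}, $(f,g)$ satisfies \eqref{F}, and by linearity so does $(f_1,g_1)$. Since $f_1$ is bounded, $g_1(1)=0$. Thus $g_1=\sum_{n\ge1}c_n(1-t)^n$ is a finite sum, and $Y=c-\sum_nc_nX_n$.
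\end{proof}

The following example shows that some hypothesis on the weights is needed in Theorem \ref{t:main}.

\begin{rem}\label{r:last}
(1) Fix $0<\tau<1$. Let $g_1\in C_c^\infty(0,\tau)$ and $g_2\in C_c^\infty(\tau,1)$ be nonzero, and put $f_1=g_1'+g_1/t$ and $f_2=-g_2'+g_2/s$. Then $Y(f_1,g_1)$ is Gaussian and depends only on $\{r_t\}_{t\le\tau}$, while $Y(f_2,g_2)=\int_\tau^1g_2\,dW$ is independent of $\{r_t\}_{t\le\tau}$. Hence $Y(f_1+f_2,g_1+g_2)$ is Gaussian. This pair of weights satisfies neither \eqref{F} nor \eqref{B}, since both equations can hold on an interval only if $g$ is a multiple of $(t(1-t))^{-1/2}$ there.

(2) These weights are neither analytic nor positive. We do not know whether just one of the two hypotheses can be dropped. In particular, we leave open whether every Gaussian element of $\cP$ is a constant plus a variable $Y(f,g)$ satisfying \eqref{F} or \eqref{B}. By Lemma \ref{l:lin} and Theorem \ref{t:main}, only polynomial weights for which $fg$ has a zero in $(0,1)$ remain to be considered.
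\end{rem}

\end{document}
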